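# Market monopoly and market turnover: when adaptive traders with long memory keep switching between two identical markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studies of competing trading venues usually ask whether traders end up consolidated at one market or fragmented across several. We ask whether they need to settle at all. We use the model of Alorić and Sollich, with two identical markets of price bias $\theta\in(1/2,1]$ and an infinite population of two equal groups that buy with probabilities $p\in(1/2,1)$ and $1-p$. For sufficiently high intensity of choice, and then sufficiently long memory $1/r$, we prove that an explicit curve in the $(\theta,p)$ plane decides the fate of a monopoly. On one side the monopoly is permanent. On the other, which contains every $p$ when $\theta\ge0.7$, the lead passes back and forth between the markets forever, each reign lasting $\exp[(W+o(1))/r]$ rounds for an explicit $W$. On this side every steady state is fragmented, and changing the preferences of a fraction $O(r)$ of the traders sets off the same turnover. The proofs use the exact learning rule, with no Fokker–Planck approximation.

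## I. Introduction

Traders go where other traders are, so a venue that has won nearly all of them looks hard to dislodge. The literature on market competition accordingly concentrates on which outcomes can persist. Pagano [5] and Ellison *et al.* [6] study when equilibrium trade concentrates at one venue. Alós-Ferrer and Kirchsteiger [7] ask which trading institutions survive under learning.

Alorić *et al.* [2] introduced a model in which traders choose between double auctions using only their own past returns. Alorić and Sollich [1] mapped its consolidated and fragmented steady states at long memory. In their simulations, with oppositely biased markets, fragmentation eventually gives way to consolidation when memory is long. Related work compares the steady states with Nash equilibria [3] and treats three markets [4]. All of these studies describe the long-time behaviour through steady states, and to our knowledge a failure to converge has not been reported.

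Here we show that the same model has a third long-time behaviour. Suppose both markets set the same high price. Sellers then earn more per trade but are in excess supply, so frequent buyers improve a balanced market and frequent sellers worsen it. The frequent buyers earn less, and we prove that this makes them less loyal. They gather at one market first, and the frequent sellers follow slowly. The frequent buyers also pay more occasional visits to the other market. When the followers have almost caught up, these visits make the nearly empty market the better one, and the sequence repeats in the opposite direction. We prove that this turnover continues forever at long memory, under two explicit conditions on the parameters. At high intensity of choice the first condition is automatic and the second is sharp.

The idea that a chase between two groups produces cycles is familiar from models of fashion [8], and Scheutzow [9] showed that noise can make a mean-field system periodic. The closest mathematical work concerns two populations with non-reciprocal couplings. Collet *et al.* [10] find a Hopf bifurcation in a mean-field Ising model. Marini *et al.* [11] study noise-induced oscillations of interacting diffusions through simulations and a Gaussian approximation, and Gess and Nikolaev [12] analyse bifurcations in an aggregation–diffusion system. In our problem the signs of the couplings and the ordering of the time scales have to be derived from the market mechanism. The oscillation has large amplitude and an exponentially long period, and we follow it for all time in the infinite-dimensional dynamics.

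Section II recalls the model. Section III reduces the long-memory dynamics to inequalities for two loyalty fractions. Section IV states and proves the main results, and the appendices contain the single-agent estimates.

## II. Model

We use the model of [1,2] in the limit of infinitely many traders.

***Learning.*** There are two markets, $m=\pm$. An agent's state is the difference $\Delta$ between their attractions to the two. In each round the agent chooses market $m$ with probability $\sigma(m\Delta)$, receives a score $S\ge0$, and updates

$$\Delta(n+1)=(1-r)\Delta(n)+r\,mS,\qquad \sigma(z)=\frac1{1+e^{-\beta z}}.\tag{1}$$

Here $\beta$ is the intensity of choice and $1/r$ the memory length.

***Trading strategies.*** There are two groups of equal size. An agent of group $g$ buys with probability $p_g$ and otherwise sells, where $p_1=p$, $p_2=1-p$ and $1/2<p<1$. As in [1], bids and asks are Gaussian with unit variance and means differing by one. We take the means to be $1$ and $0$.

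***Market mechanism.*** Both markets have bias $\theta\in(1/2,1]$, so both trade at price $\theta$. (The case $\theta<1/2$ follows by exchanging buyers and sellers.) Bids above the price and asks below it are valid. This has probability $Q_B=\Phi(1-\theta)$ for a bid and $Q_S=\Phi(\theta)>Q_B$ for an ask, where $\Phi$ is the normal distribution function. Valid orders are paired at random. At a market with $D$ buyers per seller, bids and asks are therefore executed with probabilities

$$q_B(D)=\min(Q_B,Q_S/D),\qquad q_S(D)=\min(Q_BD,Q_S).\tag{2}$$

An executed order scores its distance from the price. This score is distributed as $X_B$ for a bid and $X_S$ for an ask, where these are $\mathcal N(1-\theta,1)$ and $\mathcal N(\theta,1)$ conditioned to be positive. We call their means $s_B<s_S$.

The score $S_g(D)$ of a group $g$ agent is thus $X_B$ with probability $p_gq_B(D)$, $X_S$ with probability $(1-p_g)q_S(D)$, and zero otherwise. We write $\mu_g(D)$ for its mean and $q_g(D)$ for the probability that it is nonzero. Note that $q_g(1)=Q_B$ and $\mu_1(1)<\mu_2(1)$. With $\succeq$ denoting stochastic order, $X_S\succeq X_B$. Also, $S_g(D)$ increases in this order for $D\le Q_S/Q_B$ and decreases afterwards.

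Let $u_{gm}=\langle\sigma(m\Delta)\rangle_g$ be the fraction of group $g$ that attends market $m$. The dynamics is closed by

$$D_m=\frac{p\,u_{1m}+(1-p)u_{2m}}{(1-p)u_{1m}+p\,u_{2m}}\in I=[1/\bar D,\bar D],\qquad \bar D=\frac p{1-p}.\tag{3}$$

The ratios $D(n)=(D_+(n),D_-(n))$ are deterministic, and each agent is a Markov chain driven by them.

We always assume that initially $\langle e^{|\Delta|}\rangle_g\le e^{1/r}$. For small $r$ this covers any fixed bounded or Gaussian distribution. The parameters $\theta,p,\beta$ are fixed before $r$ is taken small. Positive constants $c,C$ may depend on them and may change from line to line. We omit the rounding of times to integers.

## III. Long memory limit

### A. Loyalty

From $\Delta=z$, an agent takes the step $r\xi$, where $\xi=mS-z$ has mean

$$F_g(z;D)=\mu_g(D_+)\sigma(z)-\mu_g(D_-)\sigma(-z)-z.\tag{4}$$

Let $0<\mu_{\min}\le\mu_g\le\mu_{\max}$ on $I$ for both groups, and put $L=p(2p-1)s_S(Q_B+Q_S)^2/(2Q_B)$. Our *loyalty condition* is that there are $0<a<b$ with

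$$\begin{gathered}\mu_{\min}\sigma(z)-\mu_{\max}\sigma(-z)>z\quad\text{for }z=a,b,\\ 2\mu_{\min}\sigma'(a)>1,\qquad 2\mu_{\max}\sigma'(b)+3L\beta\sqrt{\sigma(-b)}<1.\end{gathered}\tag{5}$$

Appendix D verifies it in three situations:

1. for any $\theta$ and $p$, when $\beta$ is large enough;
2. for any $\theta$ and any $\beta>4/[Q_B(s_B+s_S)]$, which is the fragmentation threshold at $p=1/2$, when $p$ is close enough to $1/2$;
3. at $\theta=0.7$, for the "indecisive" population $p=0.55$ of [1] when $\beta\ge6$, and for the "decisive" population $p=0.8$ when $\beta\ge40$.

We assume (5) from now on. For every $D\in I^2$ the drift is then increasing on $[-a,a]$, has the sign of $z$ for $a\le|z|\le b$, and is decreasing for $|z|\ge b$. It therefore has exactly three zeros, all simple:

$$z^-<-b,\qquad |z^0|<a,\qquad z^+>b.$$

Let $\omega_g$ be the fraction of group $g$ with $\Delta>0$, which we call loyal to market $+$. At $D=(1,1)$ the outer zeros are $\pm\mu_g(1)t_g$, where $t_g$ is the positive solution of $t=\tanh(\beta\mu_g(1)t/2)$. An agent at such a zero attends their preferred market with probability $(1+t_g)/2$. Since $\mu_1(1)<\mu_2(1)$, we have $t_1<t_2$. The excess of group 1 at market $+$ is measured by

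$$\ell=t_1(\omega_1-\tfrac12)-t_2(\omega_2-\tfrac12)=t_2(\omega^*-\omega_2)-t_1(1-\omega_1),\tag{6}$$

where $\omega^*=(1+t_1/t_2)/2<1$.

**Lemma 1.** *For small $r$ the following hold.*

*(a) An agent with $|\Delta|\ge a$ changes the sign of $\Delta$ within the next $2r^{-4}$ rounds with probability at most $e^{-c/r}$. For $n\ge r^{-4}$, the fraction of agents with $|\Delta|<b$ is at most $e^{-c/r}$, and the fraction with $|\Delta|>R$ is at most $e^{-(R-C)/r}$.*

*(b) There are continuous functions $u^*(\omega)$ and $D^*(\omega)$, independent of $r$, such that $u=u^*(\omega)+O(r)$ and $D=D^*(\omega)+O(r)$ for $n\ge r^{-4}$. Both $D_+^*-1$ and $1-D_-^*$ have the sign of $\ell$, with absolute values between $c|\ell|$ and $C|\ell|$. Moreover,*

$$u^*_{g+}=\tfrac12+t_g(\omega_g-\tfrac12)+O(|\ell|).$$

The proof is in Appendix A. In particular, after round $r^{-4}$ each of $\omega_1,\omega_2,\ell$ changes by less than $r^2$ per round.

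### B. Switching rates

Changes of loyalty are large deviations [13]. For a reference pair of ratios $E\in I^2$, define

$$G_g(z,\lambda;E)=\Big\langle\int_0^\xi e^{\lambda y}\,dy\Big\rangle=\frac{\langle e^{\lambda\xi}\rangle-1}{\lambda}.\tag{7}$$

This function is smooth in $(z,\lambda)$, equals $F_g$ at $\lambda=0$, and has $\partial_\lambda G_g>0$. It tends to $\pm\infty$ as $\lambda\to\pm\infty$. Hence it has a unique root $\lambda_g(z;E)$, which is smooth in $z$ and, on bounded sets, comparable to $-F_g$. The barriers and rates for switching to market $\pm$ are

$$W_g^+=\int_{z^-}^{z^0}\lambda_g\,dz,\qquad W_g^-=-\int_{z^0}^{z^+}\lambda_g\,dz,\qquad k_g^\pm=re^{-W_g^\pm/r}.\tag{8}$$

Truncating (7) at first order in $\lambda$ would give the free energy of [1]. Such a truncation generally changes the exponent of a switching rate [14], so we keep the full expression.

**Lemma 2.** *Let $r$ be small and $r^{-4}\le n\le n'$. Suppose that $S_g(D_+)\succeq S_g(E_+)$ and $S_g(D_-)\preceq S_g(E_-)$ in all rounds of $[n,n')$. Then, with constants independent of $E$,*

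$$\omega_g(n')-\omega_g(n)\ge\sum_{j=n}^{n'-1}\Big[c\,k_g^+(E)\big(1-\omega_g(j)-r^2\big)-C\,k_g^-(E)\big(\omega_g(j)+r^2\big)\Big]-r^2.\tag{9}$$

Exchanging the markets gives a corresponding upper bound. The final error $r^2$ does not grow with $n'-n$, which lets us use (9) over exponentially long times. The proof is in Appendix B. For a reduction to Kramers rates in a different nonlinear problem, see [15].

At $E=(1,1)$ the two barriers of group $g$ coincide, and we call their value $W_g$.

**Lemma 3.** $W_1<W_2$.

This needs an argument beyond the ordering of the scores, because a large score at the other market helps an agent to leave. Appendix C shows that group 2's scores are also less variable relative to their mean.

## IV. Turnover and monopoly

### A. Phase boundary

The *turnover condition* is

$$\frac{\Phi(1-\theta)}{\Phi(\theta)}<\frac{p^2+(1-p)^2}{p}.\tag{10}$$

It is equivalent to $q_2(\bar D)>q_2(1)$. That is, a group 2 agent trades more often at a market attended only by group 1 than at a balanced market. The right side of (10) is at least $2\sqrt2-2>0.828$. The left side decreases with $\theta$ and is about $0.815$ at $\theta=0.7$. So (10) holds for every $p$ when $\theta\ge0.7$. It also holds for any $\theta>1/2$ when $p$ is close to $1/2$.

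**Theorem 1 (turnover).** *Assume (5) and (10). There is a constant $K$ such that the following holds for every $\delta>0$ and all sufficiently small $r$. If $|\ell(n)|\ge Kr$ for some $n\ge r^{-4}$, then there is an infinite sequence of rounds $n_1<n_2<\cdots$, with alternating markets $m_{j+1}=-m_j$, such that for every $j$:*

*(a) $e^{(W_2-\delta)/r}\le n_{j+1}-n_j\le e^{(W_2+\delta)/r}$;*

*(b) in all but a fraction $\delta$ of the rounds in $[n_j,n_{j+1})$, the fraction of each group attending market $m_j$ is within $\delta$ of $(1+t_1)/2$.*

For $\theta=0.7$ and $p=0.55$, the leader's share $(1+t_1)/2$ is about $97\%$ at $\beta=6$ and $99.8\%$ at $\beta=10$. Some initial asymmetry is necessary, since mirror-symmetric distributions remain symmetric.

**Corollary.** *Assume (5) and (10), and let $r$ be small.*

*(a) A population that starts as a monopoly, with $\Delta\ge a$ for all agents, undergoes the turnover of Theorem 1.*

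*(b) Every steady state is strongly fragmented in both groups, in the sense that $c\le\omega_g\le1-c$. Reversing the sign of $\Delta$ for a suitable fraction $O(r)$ of the agents leads from it to the turnover of Theorem 1.*

At high intensity of choice, condition (10) is sharp.

**Theorem 2 (lasting monopoly).** *Suppose that (10) holds with the inequality strictly reversed. Let $\beta$ be sufficiently large, with $a,b$ as in case 1 of Appendix D. Then for every $\delta>0$ and all sufficiently small $r$, a population that starts with $\Delta\ge a$ for all agents has $\omega_1(n),\omega_2(n)\ge1-\delta$ for all $n$.*

For example, take $p=0.8$, large $\beta$ and small $r$. A monopoly is permanent at $\theta=0.6$, and changes hands forever at $\theta=0.7$.

### B. Dynamics

We now prove Theorem 1. All rounds in this subsection come after $r^{-4}$.

Consider the references $E_h=(1+h,1-h)$ with $|h|\le h_0$, where $h_0$ is small enough that $E_h\in I^2$ and $1+h_0<Q_S/Q_B$. Increasing $h$ raises the scores at market $+$ and lowers them at market $-$. Thus $\partial_hG_g>0$ and $\partial_h\lambda_g<0$. The integrands in (8) vanish at the endpoints, so

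$$-C\le\partial_hW_g^+(E_h)\le-c,\qquad W_g^-(E_h)=W_g^+(E_{-h}).\tag{11}$$

By (10) we may also require $q_2(1+h_0)\le q_2(\bar D)$. Then

$$S_2(D)\succeq S_2(1+h)\qquad\text{for all }D\in[1+h,\bar D].\tag{12}$$

This is clear for $D\le Q_S/Q_B$. For larger $D$, both the probability of scoring $X_S$ and the total trading probability are at least their values at $1+h$, and $X_S\succeq X_B$.

Fix a small constant $\ell_0$, so that in particular $|\ell|\le\ell_0$ implies $|D_\pm-1|\le h_0$. Set $T=e^{(W_1+W_2)/(2r)}$. By Lemma 3, this time is long for group 1 and short for group 2. Three rules govern the motion.

**Rule 1.** For each $\delta>0$ there is $K_\delta\ge1$ with the following property. Suppose that $K_\delta r\le v\le\ell_0$ and $\ell\ge v$ on $[n,n')$. For $g=1$, suppose also that $\ell\le\ell_0$ there. Then

$$\omega_g(n')\ge\min\big\{1-\delta,\ \omega_g(n)+c\delta re^{-(W_g-cv)/r}(n'-n)\big\}-2r^2.$$

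Indeed, Lemma 1 and (12) let us apply Lemma 2 with $h=cv$. By (11), $k_g^+/k_g^-\ge e^{cK_\delta}$. For large $K_\delta$, each summand with $\omega_g\le1-\delta$ is therefore at least $c\delta k_g^+$. If $\omega_g$ never exceeds $1-\delta$, we sum from $n$. Otherwise we sum from just after the last round in which it does.

**Rule 2.** For each $K$ there is $\delta_K>0$ such that, if $-\ell_0\le\ell\le Kr$ on $[n,n')$, then

$$\omega_1(n')\le\max\big\{1-\delta_K,\ \omega_1(n)-\delta_Kre^{-W_1/r}(n'-n)\big\}+2r^2.$$

Here we use the upper-bound version of Lemma 2 with $h=C(K+1)r$. Both rates are within a $K$-dependent factor of $re^{-W_1/r}$, so the loss term dominates when $\omega_1$ is close enough to $1$. We then sum as before.

**Rule 3.** If $|\ell|\le v$ on $[n,n')$, where $r\le v\le\ell_0$, then

$$|\omega_2(n')-\omega_2(n)|\le e^{-(W_2-Cv)/r}(n'-n)+r^2.$$

This follows from the two versions of Lemma 2 with $h=\mp Cv$. We choose $\ell_0$ so small that the right side is at most $2r^2$ whenever $n'-n\le T$.

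By symmetry we may start from a round $n_0$ with $\ell(n_0)\ge Kr$, where $K$ is fixed below. Let $\tau(v)$ be the first round $n\ge n_0$ with $\ell(n)<v$.

***Group 2 follows.*** Let $K'$ be the constant of Rule 1 for $\delta=(1-\omega^*)/2$, and put $\tau=\tau(K'r)$. Up to round $\tau$ we have $\ell\ge0$, and so $\omega_2\le\omega^*$ by (6). The minimum in Rule 1 for group 2 must therefore be its second entry. This gives

$$\omega_2(n')\ge\omega_2(n)-2r^2\qquad(n_0\le n\le n'\le\tau),\tag{13}$$

$$\tau(v)-n_0\le Cr^{-1}e^{(W_2-cv)/r}\qquad(K'r\le v\le\ell_0).\tag{14}$$

***Group 1 arrives first.*** Fix $\delta>0$. Suppose that $\max(K',K_\delta)r\le v\le\ell_0/2$ and $\ell(n_0)\ge v+r$. We claim that

$$\omega_1(\tau(v))\ge1-\delta-2r^2.\tag{15}$$

Let $n$ be the last round before $\tau(v)$ with $\ell\ge v+r$. On $[n,\tau(v))$ we have $v\le\ell\le\ell_0$, so Rule 1 applies to group 1. If $\tau(v)-n\ge T$, it gives (15), because $Tre^{-W_1/r}\to\infty$.

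If $\tau(v)-n<T$, Rule 3 shows that $\omega_2$ has changed by at most $2r^2$. Since $\ell$ has fallen by more than $r$, the fraction $\omega_1$ has fallen by more than $2r^2$. The minimum in Rule 1 must then be its first entry, which again gives (15).

***Group 1 leaves.*** Let $\delta'=\delta_{K'+1}$ be given by Rule 2, and set

$$K''=\max(K',K_{\delta'/4}),\qquad K=K''+1,\qquad \ell_1=\min(\ell_0,t_1\delta'/4).$$

By (15), $\omega_1\ge1-\delta'/4-2r^2$ in round $\tau(K''r)$. The values of $\ell$ in that round and in round $\tau$ differ by $O(r)$. By (13), $\omega_2$ has not fallen by more than $2r^2$ between them. Hence (6) gives $\omega_1(\tau)\ge1-\delta'/2$.

Let $n_1$ be the first round after $\tau$ in which $\ell$ leaves $(-\ell_1,(K'+1)r]$, or $\tau+T$ if that is earlier. Rules 2 and 3 apply on $[\tau,n_1)$. They show that $\omega_1$ rises by at most $2r^2$ and $\omega_2$ changes by at most $2r^2$. So $\ell$ cannot leave through the upper end. If $n_1=\tau+T$, Rule 2 gives $\omega_1(n_1)\le1-\delta'+2r^2$, and therefore $\ell(n_1)\le-t_1\delta'/2+O(r)$. In either case,

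$$\ell(n_1)\le-\ell_1.$$

Our starting hypothesis now holds with the markets exchanged. Repeating the argument gives $n_1<n_2<\cdots$, with $|\ell(n_j)|\ge\ell_1$ and alternating signs.

***Length of a reign.*** Up to symmetry, each $[n_j,n_{j+1})$ is an interval $[n_0,n_1)$ as above, with $\ell(n_0)\ge\ell_1$. The upper bound in (a) follows from (14) and $n_1\le\tau+T$.

For the lower bound, fix $0<v\le\ell_1/4$, independent of $r$. By (15), $\omega_1\ge1-v/2$ in both rounds $\tau(2v)$ and $\tau(v)$. Equations (6) and (13) show that between these rounds $0\le\ell\le3v$, and that $\omega_2$ gains at least $v/3$. Rule 3 then gives

$$\tau(v)-\tau(2v)\ge\frac v4\,e^{(W_2-3Cv)/r}.$$

Since $v$ can be arbitrarily small, (a) follows.

***The leader's share.*** In round $\tau(v)$,

$$t_2(\omega^*-\omega_2)=\ell+t_1(1-\omega_1)\le3v/2.$$

By (13) this quantity stays below $2v$ until round $\tau$, and both of its summands are nonnegative. Thus $\ell=O(v)$ and $\omega=(1,\omega^*)+O(v)$ throughout $[\tau(v),\tau]$. Lemma 1(b) gives $u_{g+}=(1+t_1)/2+O(v)$ for both groups.

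The remaining rounds number at most $Cr^{-1}e^{(W_2-cv)/r}+T$. By (a), applied with a sufficiently small $\delta$, they are a vanishing fraction of the reign. This proves (b) and completes the proof of Theorem 1. ∎

### C. Steady states

We turn to the Corollary. Starting from a monopoly, Lemma 1(a) gives $\omega=(1,1)+o(r)$ in round $r^{-4}$. Then $\ell=(t_1-t_2)/2+o(r)$, so Theorem 1 applies. This proves (a).

Every steady state satisfies our moment assumption (see Appendix A). Theorem 1 therefore forces $|\ell|<Kr$. Rule 2 with $n'\to\infty$, together with its mirror image, keeps $\omega_1$ away from $0$ and $1$. Equation (6) gives $|\omega_2-\frac12|\le t_1/(2t_2)+O(r)$, which does the same for $\omega_2$.

Now reverse $\Delta$ for a fraction $3Kr/t_1$ of group 1, chosen among the agents with $\Delta<0$. This makes $\ell\ge2Kr$. By Lemma 1(a), $\ell\ge Kr$ still holds $r^{-4}$ rounds later, and Theorem 1 applies. ∎

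### D. Lasting monopoly

Under the hypothesis of Theorem 2, we have $\bar D>Q_S/Q_B$ and $q_1(\bar D)\le q_2(\bar D)<Q_B$. Choose a small $h>0$ such that $E=(1-h,\bar D-h)\in I^2$ and

$$1+h<Q_S/Q_B<\bar D-h,\qquad q_g(E_-)<q_g(E_+)\quad(g=1,2).$$

Put $J_\pm=-\log(1-q_g(E_\pm))$, so that $J_+>J_-$. We first show that

$$W_g^\mp(E)=\big(\tfrac13J_\pm+o(1)\big)\log\beta\qquad(\beta\to\infty).\tag{16}$$

The two cases are symmetric, so we treat $W_g^-$. Let $M_\pm$ be the moment generating function of $S_g(E_\pm)$. The Gaussian tails give $ce^{\nu^2/2}\le M_\pm(\nu)\le Ce^{\nu^2}$ for $\nu\ge0$, with constants independent of $\beta$. On $(z^0,z^+)$, the function $\nu=-\lambda_g>0$ solves

$$\sigma(z)M_+(-\nu)+\sigma(-z)M_-(\nu)=e^{-\nu z}.\tag{17}$$

Keeping only the second term gives $\nu\le C+\sqrt{2\beta|z|}$. Since $|z^0|<a=O(1/\beta)$, the range $z\le\beta^{-1/3}$ contributes $O(1)$ to $W_g^-$. Keeping only the first term gives $\nu\le(J_++e^{-\beta z})/z$ for $z>0$. As $z^+\le\mu_{\max}$, this proves the upper bound in (16).

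For the lower bound, fix $0<J<J_+$ and insert the trial value $\nu=J/z$ for $B\beta^{-1/3}\le z\le z_*$. Here $B$ is a large constant and $z_*<b$ a small one. The second term in (17) tends to zero uniformly. The first is at most $M_+(-J/z_*)$, which is below $e^{-J}$ for small $z_*$. Hence $G_g(z,-J/z)>0$, and the true $\nu$ exceeds $J/z$. Integration proves (16).

Next consider $\omega=(1,1)$ as $\beta\to\infty$. By the construction in Appendix A, $u^*_{gm}=\sigma(m\zeta^*_{g+})$, where $\zeta^*_{g+}\ge b=\mu_{\min}/2$ is a zero of $F_g(\,\cdot\,;D^*)$. So $D_+^*\to1$ and $\zeta^*_{g+}\to\mu_g(1)$. Since $\mu_1(1)<\mu_2(1)$, it follows that $u^*_{1-}/u^*_{2-}\to\infty$ and $D_-^*\to\bar D$.

Now fix a large $\beta$. By Lemma 1(b), for small $\delta$ the bounds $\omega_1,\omega_2\ge1-\delta$ imply $|D_+-1|\le h$ and $D_-\ge\bar D-h$. While these bounds hold, Lemma 2 applies to both groups with reference $E$. By (16), $k_g^+/k_g^-\to\infty$ as $r\to0$, so the summands in (9) are nonnegative whenever $\omega_g\le1-\delta/2$.

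Up to round $r^{-4}$ we have $\omega_g=1-o(r)$ by Lemma 1(a). Summing as in Rule 1, we conclude by induction that $\omega_g\ge1-\delta/2-2r^2$ in every later round. This proves Theorem 2. ∎

## V. Discussion & Conclusions

Fragmentation and consolidation do not exhaust the long-time behaviour of this model. Under (5) and (10), at long memory, two identical markets can take turns to dominate forever. An observer would almost always see one market with a large and nearly constant share, although no consolidated steady state exists. A steady state calculation would find only fragmentation.

The changes of leadership are not finite-population fluctuations. For fixed $r$ and independently sampled initial preferences, the law of large numbers, applied round by round, shows that the $N$-agent system follows our dynamics over any fixed horizon as $N\to\infty$. Any fixed number of reigns is therefore seen with probability tending to one, with durations that do not grow with $N$. By contrast, the lifetime of the metastable fragmented state in [1] increases with population size.

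The results have several limits. We prove perpetual alternation with a definite amplitude and exponential time scale, but not convergence to an exactly periodic orbit. Steady states are shown to be fragile to perturbations of size $O(r)$, which is weaker than linear instability. The required smallness of $r$ is not explicit, and we have not tested by simulation how far turnover extends to shorter memories. Finally, we do not treat equality in (10) or markets with different biases. It would be interesting to determine how large a difference in bias is needed to stop the turnover.

## Appendix A: Proof of Lemma 1

Write $\eta=\sigma(-b)$, $\kappa=1-2\mu_{\max}\sigma'(b)$ and $\Gamma=3L\beta\sqrt\eta$. By (5), $\Gamma<\kappa$. For $|z|\ge b$ we have $-1\le\partial_zF_g\le-\kappa$.

***Tails.*** Conditionally on the past, $\langle e^{\alpha S}\rangle\le C^\alpha$ for $0\le\alpha\le1$. From (1),

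$$|\Delta(n)|\le(1-r)^n|\Delta(0)|+r\sum_{j<n}(1-r)^jS(n-1-j).$$

Hence $\langle e^{|\Delta(n)|/r}\rangle\le e^{C/r}$ for $n\ge r^{-2}$, which gives the tail bound in (a). In a steady state the first term tends to zero almost surely. Fatou's lemma then gives the same estimate without any initial assumption, and Jensen's inequality gives $\langle e^{|\Delta|}\rangle\le C$.

***Remaining loyal.*** The left side of the first inequality in (5) is concave for $z>0$. So $F_g\ge c$ on $[a-\gamma,b+2\gamma]$ for some $\gamma\in(0,a)$. For a small fixed $\alpha>0$ and all $z\ge a-\gamma$, it follows that

$$\big\langle e^{-\alpha(z+r\xi)/r}\big\rangle\le(1-c)e^{-\alpha z/r}+Ce^{-\alpha(b+2\gamma)/r}.$$

Start from $z\ge a$, and discard each path after its first round below $a-\gamma$. After $j$ rounds, the average of $e^{-\alpha\Delta/r}$ is at most $(1-c)^je^{-\alpha z/r}+Ce^{-\alpha(b+2\gamma)/r}$. Markov's inequality and a union bound over $2r^{-4}$ rounds show that, with probability $1-e^{-c/r}$:

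- the agent stays above $a-\gamma$;
- from $r^{-2}$ rounds onwards, the agent stays above $b+\gamma$;
- if $z\ge b+\gamma$, the agent never falls below $b$.

The mirror statements hold for $z\le-a$.

***Leaving the centre.*** Each map $z\mapsto z+rF_g(z;D(n))$ takes $[-a,a]$ onto an interval containing it. Taking preimages gives, over any finite horizon, a deterministic orbit $\bar z(n)$ in $[-a,a]$.

While $|\Delta|<a$, the conditional mean of $(\Delta-\bar z)^2$ increases by at least $cr^2$ per round, because $F_g$ is increasing and $\operatorname{Var}\xi\ge c$. Stop at the exit from $(-a,a)$, or after $Br^{-2}$ rounds. The stopped difference is at most $2a+r\max S$, whose second moment is at most $8a^2+1$ for small $r$. For a large constant $B$, exit thus has probability at least $1/2$. By iteration, it occurs within $r^{-3}$ rounds with probability $1-e^{-c/r}$.

Together with the previous step, this shows that $|\Delta(n)|\ge b+\gamma$ with probability $1-e^{-c/r}$ for every $n\ge2r^{-3}$. Part (a) is proved.

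***Peak positions.*** Define deterministic sequences by $\zeta_{gm}(0)=mb$ and

$$\zeta_{gm}(n+1)=\zeta_{gm}(n)+rF_g(\zeta_{gm}(n);D(n)).$$

They stay in the box $b\le m\zeta_{gm}\le\mu_{\max}$. Take an agent with $b+\gamma\le m\Delta\le R$ in round $n-r^{-2}$, where $R$ is a large constant, and let $Y=\Delta-\zeta_{gm}$. The agent stays in $m\Delta\ge b$ except with exponentially small probability, and $Y$ has bounded fourth moment. Therefore

$$\langle Y_{j+1}^2\rangle\le(1-r\kappa)^2\langle Y_j^2\rangle+Cr^2,\qquad|\langle Y_{j+1}\rangle|\le(1-r\kappa)|\langle Y_j\rangle|+Cr\langle Y_j^2\rangle.$$

Both moments are $O(r)$ in round $n$. Taylor expansion of $\sigma$ gives $u_{gm}=U_{gm}(\omega,\zeta)+O(r)$ for $n\ge3r^{-3}$, where

$$U_{gm}(\omega,\zeta)=\omega_g\sigma(m\zeta_{g+})+(1-\omega_g)\sigma(m\zeta_{g-}).$$

Let $\mathcal D(\omega,\zeta)$ be the result of inserting $U$ into (3). Since $U$ is bounded below, $D=\mathcal D(\omega,\zeta)+O(r)$.

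***Self-consistency.*** For fixed $\omega$, consider the map of the box into itself given by

$$\zeta_{gm}\mapsto\zeta_{gm}+rF_g\big(\zeta_{gm};\mathcal D(\omega,\zeta)\big).\tag{18}$$

We show that it is a contraction. By symmetry assume $\omega_1+\omega_2\ge1$, and use the norm

$$\|d\zeta\|=\max_g\max\big(|d\zeta_{g+}|/\sqrt\eta,\ |d\zeta_{g-}|\big).$$

Put $\varepsilon=2p-1$ and $\rho_m=(U_{1m}-U_{2m})/(U_{1m}+U_{2m})$. Then $\mathcal D_m=(1+\varepsilon\rho_m)/(1-\varepsilon\rho_m)$, so $d\mathcal D_m/d\rho_m=\varepsilon(1+\mathcal D_m)^2/2$. Checking the two branches of (2) shows that $\mu_g$ is $L$-Lipschitz as a function of $\rho_m$. Also,

$$d\rho_m=\frac{2(U_{2m}\,dU_{1m}-U_{1m}\,dU_{2m})}{(U_{1m}+U_{2m})^2}.$$

At market $+$ we have $|dU_{g+}|\le\beta\eta(1-\eta)\|d\zeta\|$ and $U_{1+}+U_{2+}\ge1-\eta$. At market $-$, the identity $\sigma'(z)=\beta\sigma(z)\sigma(-z)$ gives $|dU_{g-}|\le\beta\sqrt\eta\,U_{g-}\|d\zeta\|$. Thus

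$$|d\rho_+|\le2\beta\eta\|d\zeta\|,\qquad|d\rho_-|\le\beta\sqrt\eta\,\|d\zeta\|.$$

The resulting change of the drift at $\zeta_{gm}$ is at most $L(|d\rho_m|+\eta|d\rho_{-m}|)$. In our norm this is at most $\Gamma\|d\zeta\|$. So (18) contracts by the factor $1-r(\kappa-\Gamma)$.

Its unique fixed point $\zeta^*(\omega)$ is independent of $r$, and is continuous in $\omega$ by uniqueness and compactness. Define $u^*=U(\omega,\zeta^*)$ and $D^*=\mathcal D(\omega,\zeta^*)$. Over $r^{-2}$ rounds, $\omega$ is constant up to an exponentially small error, so the actual $\zeta$ follows (18) with an error $O(r^2)$ per round. Hence $\zeta=\zeta^*(\omega)+O(r)$ for $n\ge r^{-4}$.

***Comparison with $\ell$.*** Let $\zeta^0_{gm}=m\mu_g(1)t_g$. At this point $U_{g+}=\frac12+t_g(\omega_g-\frac12)$, so $U_{1+}-U_{2+}=\ell$. The map (18) therefore moves $\zeta^0$ by $O(r|\ell|)$, which gives $\zeta^*=\zeta^0+O(|\ell|)$. This proves the formula for $u^*_{g+}$, and shows that $x=u^*_{1+}-u^*_{2+}$ is $O(|\ell|)$.

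By (3), $D_+^*-1$ and $1-D_-^*$ are comparable to $x$ and have its sign. The components of $\zeta^*$ are outer zeros of $F_g(\,\cdot\,;D^*)$, so $\zeta^*=\zeta^0+O(|x|)$. Hence also $\ell=O(|x|)$.

By continuity, $x$ has constant sign on each of the convex sets $\{\ell>0\}$ and $\{\ell<0\}$. Evaluating at $\omega=(1,0)$ and $(0,1)$ shows that this is the sign of $\ell$. ∎

## Appendix B: Proof of Lemma 2

We construct a test function modelled on the scale function of a diffusion, and drop the index $g$. Let $\lambda(z)$, $z^0$ and $z^\pm$ belong to the reference $E$. Set

$$\tilde\lambda(z)=\begin{cases}0,&z\le z^-,\\ \lambda(z),&z^-\le z\le z^+,\\ -\min(z-z^+,1),&z\ge z^+.\end{cases}$$

For a constant $A>0$ to be chosen, define $V$ by $V(z^0)=0$ and

$$V'(z)=\tilde\lambda(z)+Ar+\frac{\sqrt r}{1+(z-z^-)^2/r}.$$

For small $r$, $V'$ is bounded and Lipschitz with constants independent of $r$ and $A$. Its last term has integral $\pi r$. Writing $\tilde V(z)=\int_{z^0}^z\tilde\lambda$, we thus have

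$$V(z)/r=\tilde V(z)/r+A(z-z^0)+O(1).$$

The function $\tilde V$ has a nondegenerate global maximum at $z^0$, and $\tilde V(z^\mp)=-W^\pm$. By Laplace's method, $Z=\int e^{V/r}dz$ is of order $\sqrt r$. The function

$$\varphi(z)=Z^{-1}\int_{-\infty}^ze^{V(y)/r}dy$$

takes values in $[0,1]$, and is within $e^{-c/r}$ of the indicator of $z>0$ when $|z|\ge b$. Lemma 1(a) gives

$$\langle\varphi(\Delta(n))\rangle=\omega(n)+O(e^{-c/r}).\tag{19}$$

Using Lemma 1(a) again, fix $R$ so large that the fraction of agents with $|\Delta|>R$ is at most $r^2k^-(E)$ for every $E$.

We have $[V(z+ry)-V(z)]/r=V'(z)y+O(ry^2)$, and both this quotient and $V'(z)y$ are $O(|y|)$. Their exponentials differ by at most $Cry^2e^{C|y|}$. Since the scores have Gaussian tails, for $|z|\le R$ we obtain

$$\langle\varphi(z+r\xi)\rangle-\varphi(z)=\frac rZ\,e^{V(z)/r}\big[G(z,V'(z);D)+O(r)\big],\tag{20}$$

with an error constant independent of $A$.

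The integral in (7) increases with $\xi$. The hypothesis of the lemma therefore gives $G(z,V';D)\ge G(z,V';E)$. By the mean value theorem, $G(z,V';E)$ equals $V'(z)-\lambda(z)$ times a factor between two positive constants. We choose $A$ so that the term $Ar$ absorbs the error in (20). There are then three ranges of $z$.

*For $-R\le z\le-b$,* put $y=(z-z^-)/\sqrt r$. If $y\le0$, the bracket in (20) is at least $c\sqrt r\,[\,|y|+(1+y^2)^{-1}]$, and $e^{V/r}\ge ce^{-W^+/r}$. If $y\ge0$, the bracket is at least $c\sqrt r/(1+y^2)$, and $e^{V/r}\ge ce^{-W^+/r}e^{cy^2}$. In both cases (20) is at least $ck^+$.

*For $-b\le z\le z^+$,* the bracket is nonnegative.

*For $z^+\le z\le R$,* put $y=(z-z^+)/\sqrt r$. The bracket is at least $-C\sqrt r\,y$, and $e^{V/r}\le Ce^{-W^-/r}e^{-cy^2}$. So (20) is at least $-Ck^-$.

For $|z|>R$ the change in $\varphi$ is at least $-1$. Averaging over the group, the change of $\langle\varphi\rangle$ in round $j$ is therefore at least the $j$th summand of (9). We sum over $j$ and use (19) at the two endpoints. All estimates are uniform in $E$, because $I^2$ is compact and the inequalities (5) are strict. ∎

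## Appendix C: Proof of Lemma 3

Throughout, $D=(1,1)$. Let $M_g$ be the moment generating function of $S_g(1)$, and put $\chi=\mu_2(1)/\mu_1(1)>1$. We first prove

$$M_2(\lambda/\chi)\le M_1(\lambda)\qquad\text{for all real }\lambda.\tag{21}$$

Both groups trade with probability $Q_B$, so it suffices to compare their nonzero scores. With $d=2\theta-1\in(0,1]$, these have densities

$$f_g(s)\propto e^{-s^2/2+(1-\theta)s}\big(1+e^{ds+\alpha_g}\big),\qquad\alpha_g=\log\frac{1-p_g}{p_g}-\frac d2-\log\frac{Q_S}{Q_B},$$

on $s>0$.

The mean $s(x)=x+\Phi'(x)/\Phi(x)$ of $\mathcal N(x,1)$ conditioned to be positive is convex in $x$, because the normal hazard rate is convex [16]. Hence $s_S-s_B\ge d\,s'(0)=d(1-2/\pi)$, and $s_S+s_B\le s(0)+s(1)<2.086$. With $\varepsilon=2p-1$, this gives

$$\chi-1\ge\frac{2\varepsilon(s_S-s_B)}{s_S+s_B}\ge0.348\,\varepsilon d.\tag{22}$$

We claim that $H(s)=\log f_2(s)-\log[f_1(s/\chi)/\chi]$ is concave. Let $w(x)=1/[4\cosh^2(x/2)]$, which satisfies $0<w\le1/4$ and $|w'|<0.097$. Put $x_1=ds/\chi+\alpha_1$ and $x_2=ds+\alpha_2>x_1$. Then

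$$\begin{aligned}\chi^2H''&=-(\chi^2-1)\big(1-d^2w(x_2)\big)+d^2\big(w(x_2)-w(x_1)\big)\\&\le-\tfrac32(\chi-1)+d^2\big(w(x_2)-w(x_1)\big).\end{aligned}$$

If $x_1\ge0$, the last term is negative. If $\varepsilon\ge1/2$, it is at most $d/4$, which is below $\frac32(\chi-1)$ by (22).

In the remaining case, $x_1<0$ and $\varepsilon<1/2$. Then $ds/\chi<|\alpha_1|\le\log3+\frac12+\log2<2.3$, and $\alpha_2-\alpha_1=4\operatorname{artanh}\varepsilon\le4.4\varepsilon$. Using (22),

$$d^2\big(w(x_2)-w(x_1)\big)\le0.097\,\big[4.4\varepsilon d+2.3(\chi-1)\big]<1.46(\chi-1).$$

So $H''<0$ in every case.

The set where $f_2(s)>f_1(s/\chi)/\chi$ is therefore an interval. The two densities have equal mass and equal mean, so they must cross twice, and the interval has endpoints $0<s_1<s_2<\infty$. Given a convex function, subtract its chord through $s_1$ and $s_2$. The remainder is nonpositive inside the interval and nonnegative outside. Hence the function has a smaller or equal average under $f_2$; this is the cut criterion of [17]. Applying it to $e^{\lambda s/\chi}$ proves (21).

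Now let $z_g=\mu_g(1)t_g$. Take $z\in(-z_1,0)$ and $\lambda=\lambda_1(z)>0$. Since $\sigma(\chi z)<\sigma(z)$ and $M_1(\lambda)>M_1(-\lambda)$, equation (21) gives

$$\sigma(\chi z)M_2(\lambda/\chi)+\sigma(-\chi z)M_2(-\lambda/\chi)<\sigma(z)M_1(\lambda)+\sigma(-z)M_1(-\lambda)=e^{\lambda z}.$$

This says that $G_2(\chi z,\lambda/\chi)<0$. Thus $\lambda_2(\chi z)>\lambda_1(z)/\chi>0$, and in particular $\chi z\in(-z_2,0)$. Finally,

$$W_2\ge\int_{-z_1}^0\chi\,\lambda_2(\chi z)\,dz>\int_{-z_1}^0\lambda_1(z)\,dz=W_1.\qquad∎$$

## Appendix D: Checking the loyalty condition

**Case 1.** Take $b=\mu_{\min}/2$ and $a=a_0/\beta$, where $e^{a_0}>\mu_{\max}/\mu_{\min}$. At $z=a$, the left side of the first inequality in (5) is a positive constant. At $z=b$ it tends to $\mu_{\min}$ as $\beta\to\infty$. Also $\sigma'(a)\to\infty$, while $\sigma'(b)$ and $\beta\sqrt{\sigma(-b)}$ tend to zero.

**Case 2.** As $p\to1/2$ we have $L\to0$, and we can let $\mu_{\min}$ and $\mu_{\max}$ tend to $\mu_0=Q_B(s_B+s_S)/2$. In this limit, (5) asks that $\mu_0\tanh(\beta z/2)$ exceed $z$ at $a$ and $b$, with slope above $1$ at $a$ and below $1$ at $b$. For $\beta\mu_0>2$, take $a$ small and $b$ just below the positive fixed point. The strict inequalities persist for $p$ near $1/2$.

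**Case 3.** At $\theta=0.7$ we have $Q_B\approx0.61791$, $Q_S\approx0.75804$, $s_B\approx0.91722$ and $s_S\approx1.11192$. The extrema of $\mu_g$ on $I$ occur at the endpoints or at $Q_S/Q_B$. The following choices satisfy (5) at $\beta=\beta_0$.

| $p$ | $\mu_{\min}$ | $\mu_{\max}$ | $L$ | $a$ | $b$ | $\beta_0$ |
|---|---|---|---|---|---|---|
| 0.55 | 0.564 | 0.717 | $<0.094$ | $1/\beta$ | 0.5 | 6 |
| 0.8 | 0.25 | 0.79 | $<0.82$ | $2/\beta$ | 0.24 | 40 |

The first two conditions in (5) only improve as $\beta$ increases. The left side of the last is at most $2\mu_{\max}\beta e^{-\beta b}+3L\beta e^{-\beta b/2}$. In both rows this is below $0.82$ at $\beta_0$ and decreases thereafter.
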